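# Online versus Offline Physical Watermark Design: A Sharp Energy Threshold for Large, Fully Measured Plants with Unknown Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much excitation is needed to find the optimal direction of a physical watermark, and whether online learning needs less than offline identification. We consider a stable linear Gaussian plant with $n$ measured states and $p\to\infty$ actuators. The autonomous dynamics are known and have a bounded normalized Gramian $\Gamma$, while the input matrix is unknown. The goal is a direction whose detection gain, normalized to be at most one, is within a fixed $\varepsilon$ of the best. We prove that the minimax input energy is of order $p^2+p\sqrt{np}$ offline and of order $p^2+p\sqrt{n\log p}$ online. When $n\log p/p^2\to\infty$, the online problem has a sharp threshold at $(2/\varepsilon)\,p\sqrt{\operatorname{tr}(\Gamma^2)\log p}$, which an explicit algorithm attains. On the hardest plants, every scheme that succeeds with high probability at this threshold must put asymptotically at least half of its energy into a subspace of polylogarithmic dimension. In this sense, exploiting the current watermark is necessary for learning at the optimal cost.

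## I. Introduction

Cyber-physical systems act on measurements received through networks, so an adversary who resends old measurements can hide the true state of a plant. Physical watermarking counters this replay attack. The operator adds a private random signal to the control input and checks that its effect appears in the measurements. Since the signal degrades control, it should be injected in the direction in which it is most visible.

That direction depends on the plant. Liu, Mo, Yan, Xie and Johansson [1] learn it during operation, with a watermark covariance made of two terms. An isotropic *exploration* term provides the excitation needed for identification. A rank-one *exploitation* term points in the direction that currently looks best. In their analysis the first term does the learning, and their arguments for preferring online design to offline identification are qualitative.

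We ask whether the exploitation term can also help learning. More precisely, **can an online scheme find the watermark with much less excitation than every offline experiment?** For the plants studied here, the answer is yes exactly when the states far outnumber the actuators.

### Literature Review

Watermarking against replay attacks was introduced by Mo and Sinopoli [2]. Optimal designs for known plants appear in [3], [4], and sequential detectors in [5]. Unknown plants are treated in [6] and [1], which prove convergence for a fixed plant as time grows. They do not study the dependence on dimension or give lower bounds.

Wahlberg *et al.* [7] run power iterations on a plant to estimate its gain. Tu *et al.* [8] showed that, for scalar finite impulse response systems, adaptive gain estimation saves at most a logarithmic factor over identification. The accuracy of singular vectors computed from a single noisy matrix was determined by Cai and Zhang [9]. For an isotropic experiment our offline rate is essentially theirs, and we include it as a benchmark.

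The closest results are polynomial gains from adaptivity under other observation models. Lattimore and Hao [10] and Huang *et al.* [11] observe noisy values of a low-rank quadratic form in dimension $d$. They reduce the cost of finding its maximizer from $d^3$ to $d^2$, up to logarithmic factors. Saad-Falcon *et al.* [12] obtain a similar separation for compressed samples, and Blanchard *et al.* [13] study regret in adversarial bandit principal component analysis. In our problem each query returns a long vector, the transpose of the plant cannot be queried, and the resource is energy. The saving comes from inner products between responses recorded at different times. We determine its logarithmic factor and, for large $n$, its constant.

Our algorithm uses Oja's update [14] and is a form of the noisy power method [15]. Bounding the information in a query by the overlap already achieved is an idea used by Simchowitz *et al.* [16], Kacham and Woodruff [17] and Rajaraman *et al.* [18]. Our converse combines it with the integration by parts behind the van Trees inequality [19]. The additional step, which gives the exact constant, is to stop counting Fisher information in a direction once that direction has been heavily excited.

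### Contributions

For fully measured plants with unknown input matrix (Assumption 1), fixed tolerance and $p\to\infty$, we obtain three results.

1. We find the order of the minimax learning energy for every state dimension $n$. Online design saves a factor as large as $\sqrt{p/\log p}$.
2. For $n\log p/p^2\to\infty$, we find the exact online threshold and an algorithm that attains it.
3. In the same regime, we prove that progress on the hardest plants is limited by the *product* of the exploration and exploitation energies.

### Outline of the Paper

Section II defines the problem. Section III treats offline experiments. Section IV gives the online algorithm and the main theorems, and Section V concludes. The longer proofs are in the appendix.

### Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Logarithms are natural. Limits are taken as $p\to\infty$ along an arbitrary sequence of plants. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Implied constants may depend on fixed parameters such as $K$ and $\varepsilon$, but not on $n$ or $p$. "With high probability" (w.h.p.) means with probability tending to one.

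## II. Problem Formulation

Following [1], consider
$$
x_k=Ax_{k-1}+B\phi_k+w_k,\qquad y_k=Cx_k+\nu_k, \tag{1}
$$
with state $x_k\in\mathbb R^n$ and watermark $\phi_k\in\mathbb R^p$. The noises $w_k\sim\mathcal N(0,Q)$ and $\nu_k\sim\mathcal N(0,R)$ are white and mutually independent. The matrix $A$ is Schur stable and $Q>0$. The initial state $x_0\sim\mathcal N(0,\Sigma)$ is independent of the noises, where $\Sigma=A\Sigma A^T+Q$.

Let $\mathcal W=C\Sigma C^T+R$ and $H_i=CA^iB$. The design criterion of [1] for a watermark with covariance $U$ is $\operatorname{tr}(U\mathcal P)$, where
$$
\mathcal P=\sum_{i\ge0}H_i^T\mathcal W^{-1}H_i .
$$
We take the stage cost $\chi\,y_k^T\mathcal W^{-1}y_k+\|\phi_k\|^2$ with $\chi>0$. The design problem of [1] is then to maximize $\operatorname{tr}(U\mathcal P)$ subject to $\operatorname{tr}(U(I+\chi\mathcal P))\le\delta$, and it has a rank-one solution. A watermark along a unit vector $z$ achieves $\delta\,z^T\mathcal Pz/(1+\chi z^T\mathcal Pz)$. The operator therefore wants to maximize the *detection gain* $z^T\mathcal Pz$.

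Define
$$
G=Q^{-1/2}B,\qquad
\Gamma=Q^{1/2}\sum_{i\ge0}(CA^i)^T\mathcal W^{-1}CA^i\,Q^{1/2},\qquad
M=\operatorname{tr}\Gamma^2, \tag{2}
$$
so that $\mathcal P=G^T\Gamma G$.

**Assumption 1.**

1. The state is measured: $C=I$ and $R=0$.
2. $A$ and $Q$ are known, and $\|\Gamma\|\le K$ for a constant $K\ge1$.
3. $B$ is an unknown element of $\mathcal B=\{B:\|\mathcal P\|\le1\}$.

Under this assumption $\operatorname{tr}\Gamma=\operatorname{tr}(\mathcal W^{-1}\Sigma)=n$. Hence $\|\Gamma\|\ge1$ and $n\le M\le Kn$. The measurements are equivalent to $x_0$ together with the responses
$$
r_k=Q^{-1/2}(x_k-Ax_{k-1})=G\phi_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,I_n)\ \text{i.i.d.} \tag{3}
$$

**Remark 1.** Assumption 1 is stronger than the setting of [1]. It isolates the parameter whose estimation needs a watermark, since $A$ and $Q$ can be identified from unexcited operation. If $Q^{-1/2}AQ^{1/2}$ is normal, then (2) telescopes to $\Gamma=I$ and $M=n$. We assume neither controllability nor a spectral gap of $\mathcal P$.

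An *online scheme with energy $T$* runs for a fixed finite number of steps. It chooses each $\phi_k$ from past measurements and a private random seed, subject to $\sum_k\|\phi_k\|^2\le T$, and returns a unit vector $\hat z$. The scheme is *offline* if its inputs depend on the seed alone.

Fix $\varepsilon\in(0,1)$. The scheme *succeeds* if
$$
\hat z^T\mathcal P\hat z\ge\|\mathcal P\|-\varepsilon .
$$
Let $T_{\rm on}$ be the infimum of the energies at which some online scheme succeeds with probability at least $3/4$ for every $B\in\mathcal B$. Define $T_{\rm off}$ in the same way for offline schemes.

**Remark 2.** Energy measures both duration and control loss. An input $\phi$ can be replaced by $N$ inputs $\pm\phi/\sqrt N$ with independent random signs, because the signed sum of their responses, divided by $\sqrt N$, has the law (3). So large amplitudes are never required. With such signs, the expected total increase in cost is $\mathbb E\sum_k\phi_k^T(I+\chi\mathcal P)\phi_k$, which is within a factor $1+\chi$ of the expected energy.

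## III. Physical Watermark from an Offline Experiment

This section introduces the plants used in all our lower bounds and then determines the offline energy.

### A. A Family of Hard Plants

Fix $\lambda_0\in(\varepsilon,1)$, put $c_0=(1-\varepsilon/\lambda_0)/2$, and draw
$$
G=\sqrt{\lambda_0}\,uv^T,\qquad v\sim\mathcal N(0,I_p/p), \tag{4}
$$
with $u\in\mathbb R^n$ independent of $v$. A scheme with energy $T$ on this plant is equivalent to a scheme with energy $\lambda_0T$ on $uv^T$.

**Lemma 1.** *Suppose $u^T\Gamma u\to1$ in probability. Then w.h.p. $B\in\mathcal B$ and success implies $\langle\hat z,v\rangle^2\ge c_0$. The hypothesis holds if $M\to\infty$ and*
$$
u\sim\mathcal N(0,\Gamma/M). \tag{5}
$$

*Proof.* We have $\mathcal P=\lambda_0(u^T\Gamma u)vv^T$, so $\|\mathcal P\|\to\lambda_0$ in probability. Success means $\langle\hat z,v\rangle^2\ge\|v\|^2-\varepsilon/(\lambda_0u^T\Gamma u)$, and the right side tends to $2c_0$. Under (5), $u^T\Gamma u$ has mean $1$ and variance $2\operatorname{tr}\Gamma^4/M^2\le2K^2/M$. ∎

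**Lemma 2.** *There is a constant $c>0$ such that $T_{\rm off}\ge T_{\rm on}\ge cp^2$ for large $p$.*

*Proof.* In (4), let $u$ be a fixed top eigenvector of $\Gamma$ with $u^T\Gamma u=1$. Then $\|u\|^2=1/\|\Gamma\|\le K$. Put $S=\sum_k\phi_k\phi_k^T$. The posterior of $v$ is Gaussian with covariance $(pI+\lambda_0\|u\|^2S)^{-1}$. This matrix is at most $I/p$ and has trace at least $1-KT/p^2$. Since $\mathbb E\|v\|^2=1$, the posterior mean has expected squared norm at most $KT/p^2$. Therefore
$$
\mathbb E\langle\hat z,v\rangle^2\le 1/p+KT/p^2 .
$$
By Lemma 1, success probability $3/4$ on $\mathcal B$ forces the left side to exceed $c_0/2$. ∎

### B. The Offline Energy

The natural offline experiment applies $\sqrt{T_1/p}\,e_i$ for each coordinate vector $e_i$, with total energy $T_1$. Rescaling the responses gives
$$
\hat G=G+\sqrt{p/T_1}\,Z, \tag{6}
$$
where $Z\in\mathbb R^{n\times p}$ has independent standard Gaussian entries.

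**Theorem 1.** *Under Assumption 1, $T_{\rm off}\asymp p^2+p\sqrt{np}$.*

*Proof.* For the upper bound, put $D=\sqrt{p/T_1}\,Z^T\Gamma G$. Then
$$
\hat G^T\Gamma\hat G-\frac{p\operatorname{tr}\Gamma}{T_1}I-\mathcal P
=D+D^T+\frac p{T_1}\big(Z^T\Gamma Z-(\operatorname{tr}\Gamma)I\big). \tag{7}
$$
We use the Gaussian facts (G2) and (G3) stated in the appendix. Since $\|\Gamma G\|\le\sqrt K$ and $\|\Gamma G\|_F\le\sqrt{Kp}$, (G2) gives w.h.p.
$$
\|D\|\le3\sqrt{Kp^2/T_1}. \tag{8}
$$
Apply (G3) with $t=3p$ at each point of a $1/4$-net of the unit sphere of size at most $9^p$. This gives $\|Z^T\Gamma Z-(\operatorname{tr}\Gamma)I\|\le4\sqrt{3Mp}+12Kp$ w.h.p. If $T_1$ is a large multiple of $p^2+p\sqrt{Mp}$, the norm of (7) is thus at most $\varepsilon/2$. A top eigenvector of $\hat G^T\Gamma\hat G$ then succeeds.

For the lower bound, Lemma 2 covers $M\le p$. Otherwise use (4) and (5), and let $\kappa_i$ be the eigenvalues of $\Gamma/M$, so that $\sum_i\kappa_i^2=1/M$. Given the seed and $v$, put $s=\lambda_0\sum_k\langle v,\phi_k\rangle^2$. The responses are then centered Gaussian, and their Kullback–Leibler divergence from pure noise is
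$$
\frac12\sum_i\big(\kappa_is-\log(1+\kappa_is)\big)\le\frac{s^2}{4M}.
$$
The inputs are independent of $v$, so $\mathbb Es^2\le3T^2/p^2$. Under pure noise $\hat z$ is independent of $v$, and $\exp(p\langle\hat z,v\rangle^2/4)$ has mean $\sqrt2$. The Donsker–Varadhan inequality $\mathbb E_1f\le D_{KL}(\mathbb P_1\|\mathbb P_0)+\log\mathbb E_0e^f$ yields
$$
\mathbb E\langle\hat z,v\rangle^2\le\frac{3T^2}{p^3M}+\frac2p .
$$
By Lemma 1, $T$ must be at least a constant multiple of $p\sqrt{Mp}$. ∎

## IV. Physical Watermark from an Online Experiment

### A. An Online Algorithm

A power iteration for $\mathcal P=G^T\Gamma G$ needs products with both $G$ and $G^T$. The plant supplies the first. For the second we use $\hat G^T$ from (6), and we reuse the same estimate at every step.

The parameters are an exploration energy $T_1\ge p^2$ and a fixed slack $\mu\in(0,\varepsilon/10)$. Set
$$
\eta=\frac{\mu^2}{16},\qquad
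J=\Big\lceil\frac{\log p}{\eta(\varepsilon-10\mu)}\Big\rceil,\qquad
\sigma^2=\frac{p^2M}{T_1}+Kp,\qquad
a_j=\frac{\eta\sigma^2}{\varepsilon}\Big(1+\frac{\sqrt{\log p}}{j+1}\Big).
$$

**Algorithm 1: Online Search for the Watermark Direction**

1. *Exploration.* Form $\hat G$ as in (6).
2. Draw $z_0$ uniformly from the unit sphere.
3. *Exploitation.* For $j=0,\dots,J-1$:
   - apply the input $\sqrt{a_j}\,z_j$ and record its response $r_j$;
   - set $f_j=\hat G^T\Gamma r_j/\sqrt{a_j}$;
   - set $z_{j+1}=(z_j+\eta f_j)/\|z_j+\eta f_j\|$.
4. Return the $z_j$, $j<J$, with the largest value of $z_j^Tf_j$.

The total energy is
$$
T_1+\sum_{j<J}a_j=T_1+(1+o(1))\,\frac{(p^2M/T_1+Kp)\log p}{\varepsilon(\varepsilon-10\mu)}. \tag{9}
$$

### B. Algorithm Properties

Define
$$
T_*=\frac2\varepsilon\,p\sqrt{M\log p}.
$$

**Theorem 2.** *Under Assumption 1,*
$$
T_{\rm on}\asymp p^2+p\sqrt{n\log p}.
$$
*If also $n\log p/p^2\to\infty$, then $T_{\rm on}=(1+o(1))T_*$, and the threshold is sharp:*

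1. *For fixed $\tau>1$, Algorithm 1 with $T_1=T_*/2$ and small enough $\mu$ uses energy at most $\tau T_*$ for large $p$. It succeeds w.h.p., uniformly over $\mathcal B$.*
2. *For fixed $\tau<1$ and any online scheme with energy $\tau T_*$, we have $\inf_{B\in\mathcal B}\mathbb P_B(\text{success})\to0$.*

Dividing the rates in Theorems 1 and 2 gives the value of online design.

**Corollary 1.** *Under Assumption 1,*
$$
\frac{T_{\rm off}}{T_{\rm on}}\asymp
\begin{cases}
1,& n\le p,\\
\sqrt{n/p},& p\le n\le p^2/\log p,\\
\sqrt{p/\log p},& n\ge p^2/\log p.
\end{cases}
$$

At the threshold, Algorithm 1 spends half of its energy on $O(\log p)$ directions. The next theorem shows that such concentration cannot be avoided. Put $\ell=\lceil\log^2p\rceil$. For a scheme with energy $T$, define its *exploitation fraction* $\Theta$ as the sum of the $\ell^2$ largest eigenvalues of $\sum_k\phi_k\phi_k^T$, divided by $T$.

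**Theorem 3.** *Suppose Assumption 1 holds and $n\ge p^2/\log p$. Fix $\tau>0$ and $\theta\in(0,1/2]$ with*
$$
4\theta(1-\theta)\tau^2<1.
$$
*Then every online scheme with energy $\tau T_*$ satisfies*
$$
\inf_{B\in\mathcal B}\mathbb P_B(\text{success and }\Theta\le\theta)\to0.
$$

**Remark 3.** Take $\tau$ close to $1$. A scheme that succeeds w.h.p. on $\mathcal B$ with energy $(1+o(1))T_*$ must then have $\Theta\ge1/2-o(1)$ w.h.p. on some plants. Now take $\theta$ close to $0$. A scheme that keeps the condition number of $\sum_k\phi_k\phi_k^T$ bounded has $\Theta=O(\ell^2/p)$, so it fails in the worst case at every constant multiple of $T_*$, however it adapts.

**Remark 4.** Algorithm 1 finds the direction without an accurate model. With $T_1=T_*/2$, each column of $\hat G-G$ has mean squared norm $np/T_1\asymp\sqrt{n/\log p}$, which diverges in the sharp regime. To run the detector of [1], the operator also needs the single vector $G\hat z$. An extra input of energy $a$ estimates it with $\Gamma$-weighted mean squared error $n/a$. After adding this $O(n)$ cost, the online total is still $o(T_{\rm off})$ whenever $n/p\to\infty$ and $n/p^3\to0$.

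### C. Extension to Noisy Sensors

The orders of magnitude persist under moderate measurement noise. We do not claim the sharp constant in this case.

**Corollary 2.** *Replace item 1 of Assumption 1 by the following: $C$ and $R$ are known, $C$ is invertible, and $R'=C^{-1}RC^{-T}$ satisfies $Q':=Q+R'+AR'A^T\le KQ$. Then $T_{\rm off}\asymp p^2+p\sqrt{np}$ and $T_{\rm on}\asymp p^2+p\sqrt{n\log p}$.*

*Proof.* Our proofs give bounds in terms of $M$, using only the model (3) and $1/K\le\|\Gamma\|\le K$.

An operator who sees the state can simulate the sensors, so the lower bounds apply. Since $R'\le(K-1)\Sigma$, we have $\operatorname{tr}\Gamma=\operatorname{tr}((\Sigma+R')^{-1}\Sigma)\ge n/K$. Hence $\|\Gamma\|\ge1/K$ and $M\ge n/K^2$.

For the upper bounds, apply inputs at even times only. At those times $C^{-1}y_k-AC^{-1}y_{k-1}$ equals $B\phi_k$ plus independent $\mathcal N(0,Q')$ noise. This gives (2) and (3) with $Q'^{1/2}$ in place of $Q^{1/2}$, which multiplies each eigenvalue of $\Gamma$ by a factor between $1$ and $K$. ∎

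## V. Conclusion

For large, fully measured plants with unknown input matrix, online watermark design can need polynomially less excitation than any offline experiment. We determined the order of the saving for every state dimension, and the exact online threshold when $n\log p/p^2\to\infty$. The results are asymptotic at fixed tolerance, and we do not claim that the constant is accurate for moderate $p$. It remains open to find the constant for smaller $n$, and to treat plants with fewer sensors than states, where the frequency content of the input becomes a further design variable.

## Appendix: Proofs of Theorems 2 and 3

We first analyze Algorithm 1. We then prove an inequality valid for every online scheme, and finally combine the two.

### Preliminary Results

Let $Z\in\mathbb R^{n\times p}$ have independent standard Gaussian entries. We use four standard facts.

- **(G1)** If $f$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(f>\mathbb Ef+bt)\le e^{-t^2/2}$ [20, Prop. 10.3].
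- **(G2)** For deterministic $H$, $\mathbb E\|HZ\|\le\|H\|_F+\|H\|\sqrt p$ [20, Prop. 10.1]. By (G1), $\|HZ\|\le\|H\|_F+2\|H\|\sqrt p$ with probability at least $1-e^{-p/2}$.
- **(G3)** For $\xi\sim\mathcal N(0,I_n)$, we have $|\xi^T\Gamma\xi-\operatorname{tr}\Gamma|\le2\sqrt{Mt}+2Kt$ with probability at least $1-2e^{-t}$ [21, Lemma 1].
- **(G4)** Let $o_1,o_2,\dots$ be orthonormal, with each $o_i$ determined by $Z^To_1,\dots,Z^To_{i-1}$. Given these products, $Z^To_i$ is standard Gaussian. This follows by induction from rotational invariance.

### Performance of Algorithm 1

**Lemma 3.** *Let $\Lambda=T_1/p^2\ge36K/\mu^2$ and fix $c_1\in(0,1)$. Uniformly over $\mathcal B$, Algorithm 1 fails with probability at most*
$$
c_1+\frac{c_2}{c_1^2\Lambda}+o(1),
$$
*where $c_2$ depends only on $K$, $\varepsilon$ and $\mu$.*

*Proof.* Let $\lambda=\|\mathcal P\|$ and let $z_*$ be a unit top eigenvector of $\mathcal P$. Let $\xi_j$ be the noise in $r_j$. With $F=\Gamma\hat G$ and $D$ as in (7),
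$$
f_j=\mathcal Pz_j+Dz_j+\zeta_j,\qquad \zeta_j=F^T\xi_j/\sqrt{a_j}.
$$

*Step 1: size of the errors.* By (8), $\|D\|\le\mu/2$ w.h.p. We have $\mathbb E\|F\|_F^2\le\sigma^2$, and $\|F\|_F$ is $(K/\sqrt p)$-Lipschitz in $Z$. By (G1) and (G2), w.h.p.
$$
\|F\|_F\le\sigma+1,\qquad
\|F\|\le\sqrt K+\sqrt{pM/T_1}+2K\le4\sqrt K\,\sigma/\sqrt p .
$$
The noise $\xi_j$ is independent of $(F,z_j)$, and $J=O(\log p)$. By (G1), w.h.p. for all $j<J$,
$$
\|F^T\xi_j\|\le\|F\|_F+\|F\|\log p,\qquad |z_j^TF^T\xi_j|\le\|F\|\log p .
$$
Since $a_j\ge\eta\sigma^2/\varepsilon$ and $\sigma\ge\sqrt p$, it follows that w.h.p., for all $j<J$,
$$
|z_j^Tf_j-z_j^T\mathcal Pz_j|\le\mu,\qquad \|f_j\|\le2+\sqrt{\varepsilon/\eta}. \tag{10}
$$

*Step 2: the errors along $z_*$.* Put $d_j=\langle z_*,Dz_j+\zeta_j\rangle$. Independence of $\xi_j$ gives
$$
\mathbb E\langle z_*,\zeta_j\rangle^2=\frac{\mathbb E\|Fz_*\|^2}{a_j}\le\frac{\sigma^2}{pa_j}\le\frac{j+1}{p\eta\sqrt{\log p}}.
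$$

The term $Dz_j$ needs more care, because $z_j$ depends on $Z$. Condition on $z_0$ and all the $\xi_i$. The iteration sees $Z$ only through the products $Z^T\Gamma r_i$. Each of the vectors
$$
\Gamma r_0,\ \dots,\ \Gamma r_{j-1},\ \Gamma Gz_j
$$
is determined by the products of $Z^T$ with the preceding ones. Gram–Schmidt turns them into at most $j+1$ vectors $o_i$ as in (G4). Their span contains $\Gamma Gz_j$, whose norm is at most $\sqrt K$. Thus
$$
\langle z_*,Dz_j\rangle^2\le\frac{Kp}{T_1}\sum_i\langle z_*,Z^To_i\rangle^2,
\qquad
\mathbb E\langle z_*,Dz_j\rangle^2\le\frac{K(j+1)}{p\Lambda}.
$$

Let $\gamma=\varepsilon/2-4\mu>0$ and $m_j=c_1(1+\eta\gamma)^j/\sqrt p$. By Chebyshev's inequality,
$$
\mathbb P\big(|d_j|>\mu m_j\text{ for some }j<J\big)
\le\frac{2}{\mu^2c_1^2}\Big(\frac K\Lambda+\frac1{\eta\sqrt{\log p}}\Big)\sum_{j\ge0}\frac{j+1}{(1+\eta\gamma)^{2j}} .
$$
Also $\mathbb P(|\langle z_*,z_0\rangle|<m_0)\le c_1+o(1)$. So, outside an event of the probability stated in the lemma, (10) holds, $|\langle z_*,z_0\rangle|\ge m_0$, and $|d_j|\le\mu m_j$ for all $j<J$.

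*Step 3: growth of the overlap.* Suppose these inequalities hold and the algorithm fails. By (10) and the output rule, $z_j^Tf_j\le\lambda-\varepsilon+\mu$ for all $j<J$. Using $\sqrt{1+x}\le1+x/2$ and $4\sqrt\eta=\mu$, we get
$$
\|z_j+\eta f_j\|\le1+\eta z_j^Tf_j+\tfrac12\eta^2\|f_j\|^2\le1+\eta(\lambda-\varepsilon/2+2\mu).
$$
If $|\langle z_*,z_j\rangle|\ge m_j$, then
$$
|\langle z_*,z_{j+1}\rangle|
\ge m_j\,\frac{1+\eta(\lambda-\mu)}{1+\eta(\lambda-\varepsilon/2+2\mu)}
\ge m_j\Big(1+\eta\,\frac{\varepsilon/2-3\mu}{1+\eta}\Big)\ge m_{j+1}.
$$
By induction, $m_J\le1$. But $\log(1+\eta\gamma)\ge\eta(\varepsilon-9\mu)/2$, so the choice of $J$ gives $m_J\to\infty$. This is a contradiction for large $p$. ∎

### The Score of an Arbitrary Scheme

From here through Lemma 6, take $G=uv^T$, with $v$ as in (4) and $u$ as in (5). Assume
$$
M\ge p^2/\log p,\qquad T^2=O(p^2M\log p), \tag{11}
$$
and put
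$$
h=T/\ell,\qquad \beta=(\log p)^{-1/4}.
$$
By (11), $T=O(M\log p)$, so $h\le M$ for large $p$. Rotate the responses so that $\Gamma$ is diagonal. The coordinates $u_i$ are then independent, and their variances $\kappa_i$ satisfy
$$
\sum_i\kappa_i^2=\frac1M,\qquad \kappa_i\le\frac KM,\qquad \sum_i\kappa_i^4\le\frac{K^2}{M^3}. \tag{12}
$$

It is convenient to use energy as a continuous clock. Replace a nonzero input $\phi$ by the unit vector $\psi_t=\phi/\|\phi\|$, held for a time $\|\phi\|^2$, and observe
$$
d\bar r_t=G\psi_t\,dt+dW_t,
$$
where $W$ is a standard Brownian motion in $\mathbb R^n$. The increment over this interval, divided by $\|\phi\|$, has the law (3). Responses to zero inputs can be generated from the seed. At the end, spread any unused energy equally over the coordinate directions.

Every scheme is thus represented by a predictable, piecewise constant unit input on $[0,T]$. Let $\mathcal F_t$ be generated by the seed and by $\bar r$ up to time $t$. Define
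$$
S_t=\int_0^t\psi\psi^T\,dt',\qquad \alpha_t=\langle v,\psi_t\rangle,\qquad s_t=v^TS_tv=\int_0^t\alpha^2\,dt',
$$
$$
N_{i,t}=\int_0^t\psi\,dW_i,\qquad Y_{i,t}=\int_0^t\psi\,d\bar r_i=u_iS_tv+N_{i,t}.
$$
We omit the index $t$ when it is clear.

By Girsanov's theorem, the likelihood of $(u,v)$ relative to pure noise is $\exp\sum_i(u_i\langle v,Y_i\rangle-u_i^2s/2)$. Given $v$ and $\mathcal F_t$, each $u_i$ is therefore Gaussian, with variance and mean
$$
\rho_i=\frac{\kappa_i}{1+\kappa_is},\qquad \hat u_i=\rho_i\langle v,Y_i\rangle .
$$
Integrating out $u$ gives the likelihood of $v$ and its score:
$$
L_t(v)=\prod_i\frac{\exp(\rho_i\langle v,Y_i\rangle^2/2)}{\sqrt{1+\kappa_is}},\qquad
g_t=\nabla_v\log L_t=\sum_i\big(\hat u_iY_i-(\hat u_i^2+\rho_i)Sv\big).
$$

The innovations $d\tilde W_i=d\bar r_i-\hat u_i\alpha\,dt$ form a standard Brownian motion for the filtration generated by $v$ and $\mathcal F_t$ [22]. We have $d\hat u_i=\rho_i\alpha\,d\tilde W_i$ and $d\rho_i=-\rho_i^2\alpha^2dt$. Itô's formula then gives
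$$
dg=\sum_ib_i\,d\tilde W_i,\qquad b_i=\hat u_i\psi+\alpha\rho_i(Y_i-2\hat u_iSv). \tag{13}
$$
Since $\rho_i\le\kappa_i$, all these quantities have finite moments. Hence $g$ is a square-integrable martingale, with $g_0=0$.

**Lemma 4.** *For every bounded, $\mathcal F_t$-measurable matrix $H\ge0$,*
$$
\mathbb E\,v^THv\le\frac2p\,\mathbb E\operatorname{tr}H+\frac1{p^2}\,\mathbb E\,g_t^THg_t .
$$

*Proof.* The posterior density of $v$ is proportional to $e^{-p\|v\|^2/2}L_t(v)$. The function $L_t$ is bounded in $v$, because each $Y_i$ lies in the range of $S$. The score grows at most polynomially in $v$. Integration by parts therefore gives
$$
\mathbb E[v^TH(pv-g_t)\mid\mathcal F_t]=\operatorname{tr}H .
$$
Now use $v^THg_t\le\frac p2v^THv+\frac1{2p}g_t^THg_t$. ∎

### Information in Weakly Excited Directions

**Lemma 5.** *Let $t\le T$. Let $\Pi$ be a random orthogonal projection with $\operatorname{rank}(I-\Pi)\le\ell^2$ and $\|\Pi S_t\Pi\|\le2h$. Then, at time $t$,*
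$$
\sum_i\|\Pi b_i\|^2\le\frac1M\Big[(1+\beta)\alpha^2\operatorname{tr}(\Pi S)+\frac{12s+72h\alpha^2}{\beta}\Big]+\mathcal E_t,
$$
*where $\mathcal E_t\ge0$ and $\mathbb E\mathcal E_t=O(\ell TM^{-3/2})$ uniformly in $t$.*

*Proof.* Define
$$
\Xi=\sum_i\kappa_i^2(N_iN_i^T-S),\qquad \Upsilon=\Big|\sum_i\kappa_iu_i^2-\frac1M\Big| .
$$
We have $d\Xi=\sum_i\kappa_i^2(N_i\psi^T+\psi N_i^T)\,dW_i$ and $\mathbb E\|N_{i,t}\|^2=t$. The Itô isometry, the Gaussian law of $u$ and (12) give
$$
\mathbb E\|\Xi\|_F^2,\quad \mathbb E(\operatorname{tr}\Xi)^2,\quad \mathbb E(T\Upsilon)^2\ \le\ 2K^2T^2/M^3. \tag{14}
$$

Substituting $Y_i=u_iSv+N_i$ into (13) gives
$$
b_i=\alpha\rho_iN_i+\hat u_i\psi+\alpha\rho_i(u_i-2\hat u_i)Sv .
$$
We bound the three terms separately, using $\rho_i\le\kappa_i$, $\rho_is\le1$ and $\rho_i^2s\le\kappa_i/4$.

For the first term, the rank condition gives
$$
\sum_i\rho_i^2\|\Pi N_i\|^2\le\frac{\operatorname{tr}(\Pi S)}M+\operatorname{tr}(\Pi\Xi)
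\le\frac{\operatorname{tr}(\Pi S)}M+|\operatorname{tr}\Xi|+\ell\|\Xi\|_F .
$$

For the second, $\hat u_i=\rho_isu_i+\rho_i\langle v,N_i\rangle$ and $\sum_i\kappa_i^2\langle v,N_i\rangle^2=s/M+v^T\Xi v$. Hence
$$
\sum_i\hat u_i^2\le\frac s2\Big(\frac1M+\Upsilon\Big)+2\Big(\frac sM+v^T\Xi v\Big)
\le\frac{3s}M+\|v\|^2\big(T\Upsilon+2\|\Xi\|_F\big).
$$

For the third, $\|\Pi Sv\|^2\le\|\Pi S\Pi\|\,s\le2hs$. Also
$$
u_i-2\hat u_i=(1-2\rho_is)u_i-2\rho_i\langle v,N_i\rangle,\qquad |1-2\rho_is|\le1 .
$$
Since $\rho_i^2s\le\min\{1/s,\,K/(4M)\}$,
$$
\begin{aligned}
s\sum_i\rho_i^2(u_i-2\hat u_i)^2
&\le\frac12\sum_i\kappa_iu_i^2+8\max_i(\rho_i^2s)\Big(\frac sM+|v^T\Xi v|\Big)\\
&\le\frac9M+\Upsilon+\frac{2K}M\|v\|^2\|\Xi\|_F .
\end{aligned}
$$

Combine the three bounds through $\|x+y+z\|^2\le(1+\beta)\|x\|^2+\frac4\beta(\|y\|^2+\|z\|^2)$. The main terms are those in the statement. Since $\alpha^2\le\|v\|^2$, $1/\beta\le\ell$ and $h\le\min\{T,M\}$, the remainder is at most
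$$
O(\ell)\,(\|v\|^2+\|v\|^4)\big(|\operatorname{tr}\Xi|+\|\Xi\|_F+T\Upsilon\big).
$$
The moments of $\|v\|$ are bounded, so Cauchy–Schwarz and (14) finish the proof. ∎

### The Exploration–Exploitation Inequality

Divide $[0,T]$ into $\ell$ stages of length $h$. The excitation in stage $j$ is $\Delta_j=S_{jh}-S_{(j-1)h}$, which has trace $h$. Split it spectrally as
$$
\Delta_j=\Delta_j^++\Delta_j^-,
$$
where $\Delta_j^+$ keeps the eigenvalues larger than $h/\ell$. Then $\operatorname{rank}\Delta_j^+\le\ell$ and $\|\Delta_j^-\|\le h/\ell$. Put
$$
h_j^+=\operatorname{tr}\Delta_j^+,\qquad T^+=\sum_{j=1}^\ell h_j^+,\qquad T_j^-=\sum_{i\le j}\operatorname{tr}\Delta_i^-\le T-T^+ .
$$
We regard $T^+$ as the exploitation energy and $T-T^+$ as the exploration energy. Both may be random.

**Lemma 6.** *Under (11), every online scheme with energy $T$ on the random plant $G=uv^T$ satisfies*
$$
\mathbb E\Big[\langle\hat z,v\rangle^2\exp\Big(-\frac{T^+(T-T^+)}{p^2M}\Big)\Big]\le p^{-1+o(1)} .
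$$

*Proof.* Let $P_j$ be the orthogonal projection onto the sum of the ranges of $\Delta_1^+,\dots,\Delta_j^+$. Put $P_0=0$ and $\Pi_j=I-P_j$. These matrices are $\mathcal F_{jh}$-measurable. For $t$ in stage $j$,
$$
\Pi_{j-1}S_t\Pi_{j-1}=\Pi_{j-1}\Big(\sum_{i<j}\Delta_i^-+S_t-S_{(j-1)h}\Big)\Pi_{j-1}. \tag{15}
$$
This matrix has norm at most $2h$ and trace at most $T_{j-1}^-+h$.

Define the potential
$$
V_j=\|P_jv\|^2+p^{-2}\|\Pi_jg_{jh}\|^2,\qquad V_0=0 .
$$
It counts the actual mass of $v$ in the heavily excited directions, and the score in all other directions.

*Step 1: change during one stage.* Put $E_j=P_j-P_{j-1}$, a projection of rank at most $\ell$. By orthogonality,
$$
V_j-V_{j-1}=\Big(\|E_jv\|^2-\frac{\|E_jg_{jh}\|^2}{p^2}\Big)
+\frac{\|\Pi_{j-1}g_{jh}\|^2-\|\Pi_{j-1}g_{(j-1)h}\|^2}{p^2}.
$$
Multiply by any $\mathcal F_{(j-1)h}$-measurable $\omega\in[0,1]$ and take expectations. Lemma 4 with $H=\omega E_j$ bounds the first term by $2\ell/p$. By (13) and the Itô isometry, the second term equals
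$$
p^{-2}\,\mathbb E\Big[\omega\int_{(j-1)h}^{jh}\sum_i\|\Pi_{j-1}b_i\|^2\,dt\Big].
$$

Apply Lemma 5, which is allowed by (15). By (11), its remainder contributes $O(T^2p^{-2}M^{-3/2})=O(\ell/p)$. Write $\delta_j=v^T\Delta_jv$, which is the integral of $\alpha^2$ over stage $j$. For large $p$,
$$
(1+\beta)(T_{j-1}^-+h)+72h/\beta\le T_{j-1}^-+2\beta T .
$$
We obtain
$$
\mathbb E[\omega(V_j-V_{j-1})]\le\frac1{p^2M}\,\mathbb E\Big[\omega\Big((T_{j-1}^-+2\beta T)\delta_j+\frac{12h}\beta\sum_{i\le j}\delta_i\Big)\Big]+O(\ell/p). \tag{16}
$$

*Step 2: discounting.* Define
$$
k_j=\frac{T_{j-1}^-+14\beta T}{p^2M},\qquad
q_j=\frac1{\beta^2\ell}+k_j\Big(h_j^++\frac{2h}\ell\Big),\qquad
\omega_j=\prod_{i=1}^j(1-q_i),
$$
with $\omega_0=1$. Each $\omega_j$ is $\mathcal F_{jh}$-measurable. By (11), $k_jh$ and $q_j$ are $O(1/\log p)$ surely. In particular $0<q_j\le1/2$ for large $p$.

Since $q_j\ge1/(\beta^2\ell)$, we have $\sum_{j\ge i}\omega_{j-1}\le\beta^2\ell\,\omega_{i-1}$. Exchanging the order of summation gives
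$$
\frac{12h}\beta\sum_j\omega_{j-1}\sum_{i\le j}\delta_i\le12\beta T\sum_i\omega_{i-1}\delta_i .
$$
Summing (16) with $\omega=\omega_{j-1}$ therefore yields
$$
\sum_j\mathbb E[\omega_{j-1}(V_j-V_{j-1})]\le\sum_j\mathbb E[\omega_{j-1}k_j\delta_j]+O(\ell^2/p). \tag{17}
$$

*Step 3: bounding $\delta_j$ by the potential.* The range of $\Delta_j^+$ lies in that of $P_j$. Splitting $v=P_jv+\Pi_jv$ gives
$$
\delta_j\le\Big(h_j^++\frac{2h}\ell\Big)\|P_jv\|^2+2v^T\Pi_j\Delta_j^-\Pi_jv .
$$
Apply Lemma 4 at time $jh$ with $H=\omega_{j-1}k_j\Pi_j\Delta_j^-\Pi_j$. Using $\operatorname{tr}\Delta_j^-\le h$ and $\|\Delta_j^-\|\le h/\ell$, we get
$$
\begin{aligned}
\mathbb E[\omega_{j-1}k_j\delta_j]
&\le\mathbb E\Big[\omega_{j-1}k_j\Big(h_j^++\frac{2h}\ell\Big)V_j\Big]+\frac{4h\,\mathbb Ek_j}p\\
&\le\mathbb E[\omega_{j-1}q_jV_j]+O(1/p).
\end{aligned} \tag{18}
$$

*Step 4: cancellation.* Summation by parts gives
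$$
\sum_j\omega_{j-1}(V_j-V_{j-1})=\omega_\ell V_\ell+\sum_j\omega_{j-1}q_jV_j .
$$
Insert this identity and (18) into (17). The sums cancel, leaving $\mathbb E[\omega_\ell V_\ell]=O(\ell^2/p)$.

Next, $\langle\hat z,v\rangle^2\le2\|P_\ell v\|^2+2\langle\Pi_\ell\hat z,v\rangle^2$. Lemma 4 at time $T$ with $H=\omega_\ell\Pi_\ell\hat z\hat z^T\Pi_\ell$ gives
$$
\mathbb E[\omega_\ell\langle\hat z,v\rangle^2]\le2\,\mathbb E[\omega_\ell V_\ell]+4/p=O(\ell^2/p).
$$
Finally, $\sum_jq_j^2=O(1)$, and
$$
\sum_jq_j\le\sqrt{\log p}+\frac{(T-T^++14\beta T)(T^++2h)}{p^2M}
=\frac{T^+(T-T^+)}{p^2M}+O\big((\log p)^{3/4}\big).
$$
Since $\log(1-q)\ge-q-q^2$ on $[0,1/2]$, we have $\omega_\ell\ge p^{-o(1)}\exp(-T^+(T-T^+)/(p^2M))$ surely. This proves the lemma. ∎

### Completion of the Proofs

*Theorem 3.* Draw the plant from (4) and (5). After rescaling, Lemma 6 applies with $T=\lambda_0\tau T_*$, for which
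$$
\frac{T^2}{p^2M}=4\tau^2(\lambda_0/\varepsilon)^2\log p .
$$
The projection $P_\ell$ has rank at most $\ell^2$, and the unused energy was spread evenly. Hence
$$
T^+\le\operatorname{tr}(P_\ell S_T)\le(\Theta+\ell^2/p)\,T .
$$
On the event $\Theta\le\theta$, this gives $T^+(T-T^+)\le(\theta(1-\theta)+o(1))T^2$. By Markov's inequality and Lemma 6,
$$
\mathbb P\big(\langle\hat z,v\rangle^2\ge c_0,\ \Theta\le\theta\big)
\le p^{-1+4\theta(1-\theta)\tau^2(\lambda_0/\varepsilon)^2+o(1)}. \tag{19}
$$
Choose $\lambda_0$ close enough to $\varepsilon$ that the exponent is negative. By Lemma 1, the prior gives $\mathcal B$ probability tending to one, and the prior probability of success with $\Theta\le\theta$ tends to zero. The infimum over $\mathcal B$ therefore tends to zero.

*Lower bounds in Theorem 2.* Let $M\ge p^2/\log p$. We always have $T^+(T-T^+)\le T^2/4$. So (19) holds without the condition on $\Theta$ if $4\theta(1-\theta)$ is replaced by $1$. This proves item 2, and gives $T_{\rm on}\ge(1-o(1))T_*$ throughout this range. If $M<p^2/\log p$, then $p\sqrt{M\log p}<p^2$. Together with Lemma 2, the two cases give the lower bound of order $p^2+p\sqrt{M\log p}$.

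*Upper bounds in Theorem 2.* Take $\mu=\varepsilon/20$, $c_1=1/10$ and $T_1=\max\{\Lambda_0p^2,\,T_*/2\}$, where $\Lambda_0$ is a large constant. By Lemma 3 the failure probability is below $1/4$ for large $p$. By (9) the energy is $O(p^2+p\sqrt{M\log p})$.

If $n\log p/p^2\to\infty$, take $T_1=T_*/2$. Then $\Lambda\to\infty$, and since $c_1$ is arbitrary, Lemma 3 shows that the failure probability tends to zero. The energy (9) equals
$$
\frac{T_*}2\Big(1+\frac{\varepsilon}{\varepsilon-10\mu}+o(1)\Big),
$$
which is below $\tau T_*$ for small $\mu$. This proves item 1. ∎
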